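\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=30truemm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}_{d,n}}
\newcommand{\one}{\mathbf{1}}

\title{On the uniqueness threshold of minimum information checkerboard copulas under fixed multivariate Kendall's $\tau$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum information principle selects, among the copulas with a prescribed amount of dependence, one that is closest to independence. Prescribing Kendall's $\tau$ makes this problem non-convex. Sukeda and Sei proved that its solution on a bivariate checkerboard is unique for small $\tau$. They asked whether their bound can be made independent of the grid size, and proposed a multivariate extension. We determine how far such a uniqueness theorem can go in high dimension. Let $\mu^*(d,n)$ be the point at which uniqueness first fails as the scalar multivariate Kendall's $\tau$ increases from zero, in dimension $d$ with $n$ levels per axis. For each fixed $n\ge3$, this threshold has exact order $(1-\frac1{2n})^{2d}$. The best bound valid for all $n\ge3$ has exact order $(25/36)^d$. For $n\gg d\log d$, and for copulas without a grid, $\mu^*(d,n)\sim8/(d^2\log d)$ as $d\to\infty$. At $\beta$ times this value, with $\beta>1$ fixed and $d$ large, there are exactly two solutions. They are mirror images, and their tail asymmetry is given in the limit by the Curie--Weiss equation $z=\tanh\beta z$.
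\end{abstract}

\section{Introduction}

A dependence model often has to be chosen from very little knowledge, such as one rank correlation. Meeuwissen and Bedford~\cite{MB} proposed to take the copula of least information that agrees with this knowledge. Bedford and Wilson~\cite{BW} developed the method for general expectation constraints. Piantadosi et al.~\cite{PHB} and Kojadinovic and Martini~\cite{KM} studied checkerboard versions in arbitrary dimension. In these works the constraints are linear, so strict convexity ensures that the principle selects a single copula.

Kendall's $\tau$ is quadratic in the copula, and this argument does not apply to it. Sukeda and Sei~\cite{SS} introduced the minimum information checkerboard copula under fixed Kendall's $\tau$, abbreviated MICK. They proved that the $n\times n$ MICK is unique when $0\le\tau<n^{-6}$, asked for a bound that does not depend on $n$, and conjectured uniqueness for every $\tau$. They also suggested that their results carry over to three or more variables.

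For two variables and no grid, the solution is the Frank copula~\cite{SS2}. The same variational problem describes the Mallows model of random permutations, and its solution is always unique; see Starr and Walters~\cite{SW} and Kenyon et al.~\cite{KKRW}. Borga et al.~\cite{BDMW} obtained phase transitions, including one of Curie--Weiss type, by replacing the uniform reference measure with a non-uniform one. We keep the uniform reference measure and let the dimension grow.

\subsection{Our contribution}

We fix the usual scalar Kendall's $\tau$ of a $d$-dimensional copula and study the length $\mu^*(d,n)$ of the initial interval of non-negative values on which MICK is unique.

First, we bound $\mu^*(d,n)$ from below for every dimension and grid size. In particular, a bound independent of $n$ exists in each dimension.

Secondly, we show that such a bound must be exponentially small in $d$. For fixed $n\ge3$ the threshold has exact order $(1-\frac1{2n})^{2d}$, and its infimum over $n\ge3$ has exact order $(25/36)^d$.

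Thirdly, we find the threshold with its sharp constant as $d\to\infty$, when $n$ is at least of order $d\log d$. Without a grid it is asymptotic to $8/(d^2\log d)$. At a fixed factor above the threshold there are exactly two MICKs, and they disagree on the probability that all variables are small together. Thus the bivariate uniqueness theory fails in high dimension even under very weak dependence.

\subsection{Paper organization}

Section 2 collects definitions. Section 3 states the problem and the three results, and proves the first of them. Section 4 compares fixed and fine grids, and Section 5 lists the cases left open. The two longer proofs are in the appendices.

\section{Multivariate rank correlation and information}

\subsection{Copulas and checkerboard copulas}

Let $d\ge2$ and $n\in\{2,3,\dots,\infty\}$. For finite $n$, we divide $[0,1]$ into $n$ equal intervals, called \emph{levels}. Their endpoints are \emph{grid points}, and products of $d$ levels are \emph{cells}. We write $\hat t$ for the midpoint of the level containing $t$. For $n=\infty$, every point is a grid point, cells are single points, and $\hat t=t$. Put
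\[
\theta_n=1-\frac1{2n},\qquad\theta_\infty=1 .
\]

\begin{definition}[Checkerboard copula]
$\C$ is the set of probability densities $p$ on $[0,1]^d$ that have uniform one-dimensional margins, are constant on cells, and have finite information $I(p)=\int p\log p$.
\end{definition}

For finite $n$, $I(p)$ differs from the objective function of~\cite{SS} by an additive constant. We identify densities that agree almost everywhere. We write $p(E)=\int_Ep$, and $|E|$ for volume.

\begin{example}[Two-block copula]
For an interval $J$, let $u_J$ be the uniform density on $J^d$. For a grid point $b\in(0,1)$, the density $p_b=b\,u_{[0,b]}+(1-b)u_{[b,1]}$ belongs to $\C$, and
\begin{equation}\label{eq:block}
I(p_b)=(d-1)\Big(b\log\frac1b+(1-b)\log\frac1{1-b}\Big)\le db\Big(1+\log\frac1b\Big).
\end{equation}
\end{example}

\subsection{Dependence}

Write $x<y$ if $x_k<y_k$ for every $k$. For integrable $f$ and $g$, put
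\[
Q(f,g)=\iint_{x<y}f(x)g(y)\,\mathrm dx\,\mathrm dy,\qquad\kappa(f)=Q(f,f).
\]

\begin{definition}[Multivariate Kendall's $\tau$~\cite{Joe,Nel}]
Kendall's $\tau$ of $p\in\C$ is
\[
\tau(p)=\frac{2^d\kappa(p)-1}{2^{d-1}-1}.
\]
\end{definition}

\begin{remark}
In the matrix notation of~\cite{SS}, $2^d\kappa=\mathbf p^\top\Xi^{\otimes d}\mathbf p$, where $\mathbf p$ is the vector of cell masses. The trivariate expression $\mathbf p^\top V^{\otimes3}\mathbf p$ suggested there vanishes identically, because $V^{\otimes3}$ is skew-symmetric. We therefore use the standard definition above.
\end{remark}

Let $K(x,y)\in[0,1]$ be the average of $\one_{x<y}+\one_{y<x}$ over the cells containing $x$ and $y$, and put $W_f(x)=\int K(x,y)f(y)\,\mathrm dy$. If $f$ and $g$ are constant on cells, then
\begin{equation}\label{eq:expand}
\kappa(f)=\tfrac12\int fW_f,\qquad\kappa(f+g)=\kappa(f)+\int gW_f+\kappa(g).
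\end{equation}
For the uniform density we have $\kappa(1)=2^{-d}$ and
\[
W_1=L_0+L_1,\qquad L_0(x)=\prod_k(1-\hat x_k),\qquad L_1(x)=\prod_k\hat x_k .
\]
For $p\in\C$, the union bound gives
\begin{equation}\label{eq:union}
1-\sum_k\hat x_k\le W_p(x)\le1 .
\end{equation}

\subsection{Divergence}

Let $\varphi(t)=t\log t-t+1\ge0$. For non-negative functions, put $D_E(q\|p)=\int_Ep\,\varphi(q/p)$, and omit $E$ when it is the whole cube. Thus $I(p)=D(p\|1)$. The inequality $\varphi(t)\ge3(t-1)^2/(2t+4)$ of Kemperman~\cite{Kem} and Young's inequality $tF\le\varphi(t)+e^F-1$ give
\begin{align}
\int_E\frac{(q-p)^2}{(2p+q)/3}&\le2D_E(q\|p),\label{eq:kem}\\
\int_EqF&\le D_E(q\|p)+\int_Ep\,(e^F-1).\label{eq:young}
\end{align}
We also use Pinsker's inequality $\|p-1\|_1^2\le2I(p)$.

\section{The uniqueness threshold of MICK}

\subsection{Problem setting and notations}

For $\mu\ge0$, a MICK is an optimal solution of
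\[
(\mathrm P)\qquad\text{Minimize }I(p)\quad\text{s.t.}\quad p\in\C,\quad\tau(p)=\mu .
\]
The constraint means that $\kappa(p)=\kappa_\mu:=2^{-d}+(\frac12-2^{-d})\mu$.

Suppose that some $p\in\C$ has $\kappa(p)\ge\kappa_\mu$. Mixing $p$ with the uniform density gives a feasible point of no larger information. A MICK then exists, because the sublevel sets of $I$ are weakly compact in $L^1$ and $\kappa$ is weakly sequentially continuous on them. It also follows, as in~\cite{SS}, that every MICK solves the \emph{relaxed problem}, in which the constraint is $\kappa(p)\ge\kappa_\mu$. The set of MICKs is invariant under permutations of the coordinates and under the reflection $x\mapsto(1-x_1,\dots,1-x_d)$.

\begin{definition}[Uniqueness threshold]
$\mu^*(d,n)$ is the supremum of all $\mu_1\ge0$ such that (P) has exactly one optimal solution for every $\mu\in[0,\mu_1]$.
\end{definition}

For a pair $p,q\in\C$, we always write
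\[
\delta=q-p,\qquad\bar p=\frac{2p+q}3,\qquad\tilde p=\frac{p+q}2,\qquad H^2=\int\frac{\delta^2}{\bar p}.
\]
Since $|\delta|\le3\bar p$, $H$ is finite. For any kernel $G$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|\iint G(x,y)\delta(x)\delta(y)\Big|\le H^2\Big(\iint G(x,y)^2\,\bar p(x)\bar p(y)\Big)^{1/2}.
\end{equation}
If $\kappa(p)=\kappa(q)$, then \eqref{eq:expand} gives
\begin{equation}\label{eq:same}
\int\delta W_p=-\kappa(\delta),\qquad\int\delta W_{\tilde p}=0,\qquad\kappa(\bar p)=\kappa(p)-\tfrac29\kappa(\delta).
\end{equation}

The uniqueness proof in~\cite{SS} bounds the Lagrange multiplier and the Hessian of $\tau$. The next lemma applies this idea directly to two optimal solutions.

\begin{lemma}[Comparison of two solutions]\label{lem:two}
Let $p\ne q$ be MICKs for the same $\mu$. Suppose that $p^\circ\in\C$ satisfies $\Delta:=\int p^\circ W_p-2\kappa_\mu>0$, and put $\bar\lambda=I(p^\circ)/\Delta$. Then
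\[
0<H^2\le2\bar\lambda\,\kappa(\delta).
\]
\end{lemma}

\begin{proof}
Take $a>0$ with $a\Delta>\kappa(\delta)$, and let $p^t=(1-at)(p+t\delta)+at\,p^\circ$. By \eqref{eq:same}, the derivative of $\kappa(p^t)$ at $t=0$ is $a\Delta-\kappa(\delta)>0$. Hence $p^t$ is feasible for the relaxed problem when $t>0$ is small. Since $I(p)=I(q)$,
\[
I(p+t\delta)=I(p)-tD(q\|p+t\delta)-(1-t)D(p\|p+t\delta).
\]
By convexity,
\[
I(p)\le I(p^t)\le I(p)-tD(q\|p+t\delta)+atI(p^\circ).
\]
Fatou's lemma and \eqref{eq:kem} give $H^2\le2D(q\|p)\le2aI(p^\circ)$. As $H>0$, the number $a$ cannot be arbitrarily small, so $\kappa(\delta)>0$. Now let $a$ decrease to $\kappa(\delta)/\Delta$.
\end{proof}

\subsection{Main result 1: A range of uniqueness for every grid}

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that, for all $d\ge2$ and $2\le n\le\infty$,
\[
\mu^*(d,n)\ge\frac{c\,\theta_n^{2d}}{(d\log\min\{n,d\})^2}.
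\]
\end{theorem}

\begin{proof}
Let $b=1/n$ if $n\le d$, and otherwise let $b$ be a grid point in $[\frac1{2d},\frac1d]$. Put $\epsilon=(1-b/2)^d$ and $\Gamma=4d\log\min\{n,d\}$. Then $\epsilon\ge\theta_n^d/2$, $b\Gamma\ge1$, and $I(p_b)\le b\Gamma$ by \eqref{eq:block}.

The function $F(y)=\prod_k\min\{1,y_k/b\}$ has integral $\epsilon$, and $\int p_bW_p\ge Q(p_b,p)\ge b\int pF$ for every $p\in\C$. In particular $\kappa(1-t+tp_b)\ge t(1-t)b\epsilon$. Taking $t=2\kappa_\mu/(b\epsilon)$, we see that MICKs exist and satisfy
\begin{equation}\label{eq:apriori}
I(p)\le2\kappa_\mu\Gamma/\epsilon\qquad\text{whenever }\kappa_\mu\le b\epsilon/4 .
\end{equation}

Assume that $\kappa_\mu\le(\epsilon/32\Gamma)^2$. Then $\kappa_\mu\le b\epsilon/8$, and every MICK has $I(p)\le\epsilon/8$. Applying \eqref{eq:young} to $-F$ gives
\[
\int pF\ge(1-e^{-1})\epsilon-I(p)\ge\epsilon/2 .
\]
If there were two MICKs, Lemma~\ref{lem:two} would apply with $p^\circ=p_b$, $\Delta\ge b\epsilon/4$ and $\bar\lambda\le4\Gamma/\epsilon$. Since $\kappa(\delta)>0$, \eqref{eq:same} gives $\kappa(\bar p)\le\kappa_\mu$. By \eqref{eq:cs} we would obtain $H^2\le2\bar\lambda\sqrt{\kappa_\mu}\,H^2\le H^2/4$, which is impossible. We have $\kappa_\mu\le2^{-d}+\mu/2$ and $\theta_n^2\ge9/16>1/2$. The theorem therefore holds for all $d$ beyond an absolute constant.

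It remains to show that $\inf_n\mu^*(d,n)>0$ for each fixed $d$. Let $\psi(x)=(1-2\hat x_1)(1-2\hat x_2)$ and $v=2^{-d-3}$. Direct integration gives $\kappa(\psi)=0$, $\int\psi W_1\ge v$, and $I(1+s\psi)\le s^2$ for $s\in[0,1]$. Comparison with these copulas shows that, as $\mu\to0$, MICKs exist and $I(p)\to0$, uniformly in $n$. Hence $\|W_p-W_1\|_\infty\le\|p-1\|_1\to0$. With $p^\circ=1+v\psi/4$ we get $\bar\lambda\le1/4+o(1)$. Since $\kappa(\delta)\le H^2$ by \eqref{eq:cs}, Lemma~\ref{lem:two} excludes a second solution.
\end{proof}

\subsection{Main result 2: The threshold is exponentially small on a fixed grid}

\begin{theorem}\label{thm:fixed}
For each finite $n\ge3$ there are constants $0<c_n<C_n<\infty$ such that, for all $d\ge2$,
\[
c_n\Big(1-\frac1{2n}\Big)^{2d}\le\mu^*(d,n)\le C_n\Big(1-\frac1{2n}\Big)^{2d}.
\]
\end{theorem}

A unique MICK would have all the symmetries of (P). For the upper bound, we construct a copula with two rare components of unequal size that has less information than every feasible copula with these symmetries. The proof is in Appendix~\ref{app:fixed}.

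\begin{corollary}[The best bound independent of the grid]
The quantity $\inf_{3\le n\le\infty}\mu^*(d,n)$ lies between two positive absolute constants times $(25/36)^d$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:fixed} for $n=3$. For $n\ge4$, use Theorem~\ref{thm:all} and $\theta_n^2\ge49/64>25/36$.
\end{proof}

\subsection{Main result 3: The sharp threshold on a fine grid}

\begin{theorem}\label{thm:fine}
Let $d\to\infty$, and let $n=n(d)\le\infty$ satisfy $(d\log d)/(2n)\to h\in[0,\infty)$. Put $\chi=(\tanh h)/h$, with $\chi=1$ if $h=0$. Then
\[
\mu^*(d,n)\sim\frac{8}{(2-\chi)\,d^2\log d}.
\]
More precisely, let $\mu=\mu(d)\ge0$ satisfy $\frac{2-\chi}8\,\mu\,d^2\log d\to\beta<\infty$. The following hold for all large $d$.
\begin{enumerate}
\item[(i)] If $\beta<1$, MICK is unique.
\item[(ii)] If $\beta>1$, there are exactly two MICKs, and the reflection exchanges them. For each fixed $t\in(0,1)$, they give the cube $[0,t]^d$ the probabilities
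\[
\frac\mu4\big(1\pm z_\beta+o(1)\big),
\]
where $z_\beta$ is the positive solution of $z=\tanh\beta z$.
\end{enumerate}
\end{theorem}

We outline the reason for $n=\infty$; the proof is in Appendix~\ref{app:fine}. A point near $(0,\dots,0)$ or $(1,\dots,1)$ is comparable with almost every other point. MICK puts small masses $\epsilon_0,\epsilon_1$ near these corners, with $\epsilon_0+\epsilon_1\approx\mu/2$. The coordinates there deviate from the corner by about $1/\lambda$, where $\lambda\sim d\log d$ is the cost in information of one unit of $\kappa$.

To keep the margins uniform, the remaining mass must move away from the adjacent faces of the cube. This costs information $d\lambda\epsilon_i^2/4$. It also raises $\kappa$ by $d\epsilon_i^2/2$, which is worth twice as much. The division between the corners therefore minimizes
\[
\sum_{i=0,1}\Big(\epsilon_i\log\epsilon_i-\frac{d\lambda}4\epsilon_i^2\Big),
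\]
and equal division stops being optimal at $\epsilon_i=2/(d\lambda)$.

\section{The comparison between fixed and fine grids}

The factor $\theta_n^d$ is the probability that a uniform point of the lowest cell lies below an independent uniform point of the cube. On a fine grid it tends to one, and almost all concordant pairs consist of one rare point and one ordinary point. On a fixed grid it is exponentially small. Pairs of two rare points then become competitive as soon as the rare mass has order $\theta_n^d$. This resembles the competition between hubs and cliques in the upper tail problem for sparse random graphs~\cite{LZ}. Table~\ref{tab} summarizes the two cases.

\begin{table}[h]
\centering
\caption{Loss of uniqueness as $d\to\infty$}\label{tab}
\begin{tabular}{lcc}
\toprule
&Fixed $n\ge3$&$n\gg d\log d$\\
\midrule
Threshold $\mu^*(d,n)$&of order $\theta_n^{2d}$&$\sim8/(d^2\log d)$\\
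Order of the rare mass&$\sqrt\mu$&$\mu$\\
Cause of asymmetry&pairs of rare points&correction of the margins\\
Factor lost by Theorem~\ref{thm:all}&of order $d^2$&of order $\log d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Kendall's $\tau$ and the information both treat the lower and upper tails alike. Theorem~\ref{thm:fine} shows that every optimal copula may nevertheless favour one tail. The two solutions disagree on the probability of a joint lower extreme by the limiting factor $(1+z_\beta)/(1-z_\beta)$, which is unbounded in $\beta$. In this range, a model for joint extremes needs more input than the value of $\tau$.

Our upper bounds concern the first failure of uniqueness in large dimension. They do not identify the smallest dimension in which it fails, and they do not address the bivariate conjecture of~\cite{SS}. We have not counted the solutions at $\beta=1$. For $n=2$, and for $1\ll n\ll d\log d$, we prove only the lower bound of Theorem~\ref{thm:all}.

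\appendix

\section{Proof for Theorem~\ref{thm:fixed}}\label{app:fixed}

Fix $n\ge3$, and put $\epsilon=\theta_n^d$ and $\alpha=\log(n\theta_n)$. By Theorem~\ref{thm:all} and the bound $\mu^*\le1$, it suffices to treat large $d$. On a cell with $j$ coordinates outside the first level,
\begin{equation}\label{eq:decay}
L_0\le(1-1/n)^j\epsilon .
\end{equation}
The reflected bound holds for $L_1$. The \emph{corner cells} are $[0,\frac1n]^d$ and $[1-\frac1n,1]^d$.

\subsection{Uniqueness below the threshold}

Assume that $\kappa_\mu\le c\epsilon^2$, where $c\in(0,1]$ will be chosen small in terms of $n$. For large $d$ this covers all $\mu\le c\epsilon^2$. Implied constants depend only on $n$. Fix $\eta>0$ with
\[
e^\eta\Big(1-\frac3{4n}\Big)<\theta_n,\qquad\frac{e^{3\eta}}2<\theta_n^3 .
\]
This is possible because $(5/6)^3>1/2$. The kernel $K$ is a sum of two product kernels, and integrating their squares gives
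\begin{equation}\label{eq:Ksq}
\sup_x\int K(x,y)^2\,\mathrm dy\le4\Big(1-\frac3{4n}\Big)^d\le\epsilon\,e^{-\eta d}e^{-\Omega(d)}.
\end{equation}

\emph{Step 1: the function $W_p$.}
Let $p$ be a MICK. By \eqref{eq:apriori}, $I(p)=O(cd\epsilon)$. Put $p^-=p\one_{p\le e^{\eta d}}$. Since $I(p)=\int\varphi(p)$, the mass of $p-p^-$ is $O(c\epsilon)$. By \eqref{eq:kem}, $\|p^--1\|_2^2=O(e^{\eta d}I(p))$. Now \eqref{eq:Ksq} gives $\|W_{p^-}-W_1\|_\infty=o(\epsilon)$, and so
\begin{equation}\label{eq:W}
-o(\epsilon)\le W_p-L_0-L_1\le(O(c)+o(1))\epsilon .
\end{equation}
In particular, $W_p=O(\epsilon)$ everywhere, and $W_p\ge(1-o(1))\epsilon$ on the corner cells. For $p^\circ=p_{1/n}$, the quantities in Lemma~\ref{lem:two} therefore satisfy $\Delta\ge\epsilon/(2n)$ and $\bar\lambda=O(d/\epsilon)$.

\emph{Step 2: the stationary condition.}
Moving from $p$ towards $(1-t)p^\circ+t$, with $t>0$ small, increases $\kappa$ to first order. If $p$ vanished on a cell, $I$ would have derivative $-\infty$ in this direction. Thus $p>0$. Since $\Delta>0$, the Lagrange multiplier rule applies to the relaxed problem and gives
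\[
\log p=\lambda W_p+a,\qquad\lambda\ge0,\qquad a(x)=\sum_ka_k(\hat x_k).
\]
Integrating against $p^\circ-p$ gives $\lambda\Delta\le I(p^\circ)$, so $\lambda\le\bar\lambda$.

Both $\|p-1\|_1$ and $\int p\,\lambda W_p=2\lambda\kappa_\mu$ are exponentially small. By Markov's inequality, $|a|\le d^{-2}$ outside a set of cells of volume $o(1)$. Given a coordinate $k$ and two levels, we can therefore find two cells outside this set that take these levels in coordinate $k$ and agree elsewhere. Each $a_k$ thus has oscillation at most $2d^{-2}$, and $\|a\|_\infty=O(1/d)$.

\emph{Step 3: a decomposition.}
By Step 1, a corner cell has mass at most $n^{-d}e^{\eta d}+O(\epsilon)=O(\epsilon)$. Hence $\log p\le\alpha d+O(1)$ there, and $\lambda\epsilon\le(\alpha+o(1))d$. By \eqref{eq:W}, every cell satisfies
\[
\log p\le\alpha d\,\big\{(L_0+L_1)/\epsilon+O(c)+o(1)\big\}.
\]
We combine this with \eqref{eq:decay} and $\min\{L_0,L_1\}\le2^{-d}$. If $c$ is small, a cell with $p>e^{\eta d}$ differs from a corner cell in only $O(1)$ coordinates, so there are $d^{O(1)}$ such cells. Moreover, every cell other than the corner cells has mass at most
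\[
n^{-d}e^{\alpha d(1-1/(2n))}=\epsilon\,e^{-\alpha d/(2n)}.
\]
Let $E$ be the complement of the corner cells. We have written $p$ as a sum of three non-negative parts:
\begin{itemize}
\item a part on the corner cells, of mass $O(\epsilon)$;
\item a part on $E$, of mass $\epsilon e^{-\Omega(d)}$;
\item a part on $E$ that is bounded by $e^{\eta d}$.
\end{itemize}

\emph{Step 4: comparison.}
Suppose that $q\ne p$ is another MICK. Then $\bar p$ and $\tilde p$ have decompositions of the same kind. By \eqref{eq:Ksq} and $\iint K=2^{1-d}$,
\[
\int_E\int K^2\,\bar p\,\bar p\le\epsilon^2e^{-\Omega(d)}+O(\epsilon)\cdot\epsilon e^{-\Omega(d)}+e^{2\eta d}2^{1-d}\le\epsilon^2e^{-\Omega(d)}.
\]
Minkowski's inequality, \eqref{eq:Ksq} and $\|W_1\|_2^2\le2^{1-d}$ give
\[
\|W_{\tilde p}\|_2^2\le\epsilon^3e^{-\eta d}e^{-\Omega(d)}+O(e^{2\eta d}2^{-d}).
\]
As $W_{\tilde p}=O(\epsilon)$, it follows that $\int_E\bar p\,W_{\tilde p}^2\le\epsilon^3e^{-\Omega(d)}$.

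Let $m_0,m_1$ be the integrals of $\delta$ over the corner cells. Then $m_i^2=O(\epsilon H^2)$. Pairs of corner cells contribute $m_0m_1+2^{-d}(m_0^2+m_1^2)$ to $\kappa(\delta)$. Applying \eqref{eq:cs} to the other pairs, we get
\[
\kappa(\delta)\le m_0m_1+\epsilon H^2e^{-\Omega(d)}.
\]
Let $v_0,v_1\ge\epsilon/2$ be the values of $W_{\tilde p}$ on the corner cells. By \eqref{eq:same},
\[
4v_0v_1m_0m_1\le(v_0m_0+v_1m_1)^2=\Big(\int_E\delta W_{\tilde p}\Big)^2\le\epsilon^3H^2e^{-\Omega(d)}.
\]
Thus $\kappa(\delta)\le\epsilon H^2e^{-\Omega(d)}$. Since $\bar\lambda=O(d/\epsilon)$, this contradicts Lemma~\ref{lem:two}. The lower bound on $\mu^*$ is proved.

\subsection{A quadratic program on intervals}

Let $\mathcal J$ be the set of intervals that are non-empty unions of consecutive levels, excluding $[0,1]$. For $J\in\mathcal J$, put $\alpha(J)=\log(\theta_n/|J|)>0$. We ignore endpoints when we speak of disjoint intervals, and write $J<J'$ if $J$ lies entirely to the left of $J'$. Define
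\[
M=\max\Big\{\sum_{J<J'}w_Jw_{J'}\ :\ w\in[0,\infty)^{\mathcal J},\ \sum_J\alpha(J)w_J=1\Big\}.
\]
Let $M'$ be the same maximum over the vectors $w$ that are invariant under $J\mapsto1-J$.

\begin{lemma}\label{lem:qp}
Every maximizer for $M$ is supported on two complementary intervals of different lengths. In particular, $M'<M$.
\end{lemma}

\begin{proof}
Let $w$ be a maximizer, and let $N(J)$ be the total weight of the intervals disjoint from $J$. The first-order conditions are
\begin{equation}\label{eq:kkt}
N(J)\le2M\alpha(J),\qquad\text{with equality if }w_J>0 .
\end{equation}

We first use the weight shift of Motzkin and Straus~\cite{MS}. Suppose that two intervals $J\ne J'$ in the support overlap. Add $t/\alpha(J)$ to $w_J$ and subtract $t/\alpha(J')$ from $w_{J'}$. The objective is affine in $t$, hence constant, so \eqref{eq:kkt} persists for small $|t|$. An interval in the support is therefore disjoint from $J$ if and only if it is disjoint from $J'$. Thus $N(J\cup J')=N(J)=N(J')>0$, and $J\cup J'\in\mathcal J$. This union is longer than one of $J$ and $J'$, which contradicts \eqref{eq:kkt}.

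The support thus consists of $k\ge2$ disjoint intervals, with lengths $x_i$ and weights $w_i$. They cover $[0,1]$, since extending one into a gap would contradict \eqref{eq:kkt}. Suppose that $k\ge3$. Reordering the intervals gives another maximizer, so we may make the first and the $i$-th adjacent. Comparing \eqref{eq:kkt} for the first interval and for their union gives $w_i\ge2M\log(1+x_i/x_1)$. Hence
\[
\log\frac{\theta_n}{x_1}=\frac1{2M}\sum_{i\ge2}w_i\ge\log\prod_{i\ge2}\Big(1+\frac{x_i}{x_1}\Big)\ge\log\frac1{x_1},
\]
which is false.

So $k=2$. The best value on two complementary intervals $J,J'$ is $1/(4\alpha(J)\alpha(J'))$. Equal lengths require $n\ge4$. In that case the lengths $1/n$ and $1-1/n$ do better, because
\[
\log(n\theta_n)\log\frac{\theta_n}{1-1/n}\le\frac{\log n}{2(n-1)}\le\frac{\log4}6<\log^2\frac74\le\log^2(2\theta_n).\qedhere
\]
\end{proof}

\subsection{Failure of uniqueness}

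Fix $R$ so large that $MR^2>M'R^2+e^2R/\alpha$. For large $d$, define $\mu>0$ by $\kappa_\mu=MR^2\epsilon^2$. Then $\mu=O(\epsilon^2)$, and it suffices to show that MICK is not unique at $\mu$.

\emph{An asymmetric copula.}
Let $w_1,w_2$ be the weights of a maximizer in Lemma~\ref{lem:qp}, on intervals $J_1<J_2$. Put $\epsilon_i=Rw_i\epsilon$, and consider
\[
\epsilon_1u_{J_1}+\epsilon_2u_{J_2}+(1-\epsilon_1-\epsilon_2)g^{\otimes d},
\]
where the step density $g=1+O(\epsilon)$ is chosen to make the margins uniform. This copula has $\kappa\ge\epsilon_1\epsilon_2=\kappa_\mu$. It equals $(Rw_i+o(1))e^{d\alpha(J_i)}$ on $J_i^d$, and $1+O(d\epsilon)$ elsewhere. Integrating $\varphi$, we conclude that MICKs exist and satisfy
\begin{equation}\label{eq:budget}
I(p)\le(R+o(1))d\epsilon .
\end{equation}

\emph{Symmetric copulas.}
Suppose that the MICK $p$ is unique for arbitrarily large $d$. Then it is invariant under permutations and reflection. Let $p'=p\one_{p>e^2}$. We have $\int p'\le I(p)=O(d\epsilon)$, and $p\le e^2+p'$ gives
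\begin{equation}\label{eq:split}
\kappa_\mu\le e^42^{-d}+e^2\int p'(L_0+L_1)+\kappa(p').
\end{equation}

An \emph{orbit} is the union of the cells obtained from one cell by permuting coordinates. There are at most $(d+1)^n$ orbits, and $p'$ is constant on each. Discard the orbits $T$ with $p'(T)<d^{-n-2}\epsilon$. Their total mass is $O(d^{-2}\epsilon)$, so they contribute $o(\epsilon^2)$ to \eqref{eq:split}.

Call a level \emph{frequent} in $T$ if it contains at least $d^{3/4}$ coordinates of the points of $T$. Let $J(T)$ be the smallest interval containing all frequent levels. At most $nd^{3/4}$ coordinates lie outside it, so $|T|\le|J(T)|^de^{o(d)}$. For $J\in\mathcal J$, let $\epsilon w_J$ be the total $p'$-mass of the retained orbits with $J(T)=J$. On these orbits $\log p\ge d\alpha(J)-o(d)$. Hence \eqref{eq:budget} implies
\[
\sum_J\alpha(J)w_J\le R+o(1).
\]
The vector $w$ is invariant under reflection.

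By \eqref{eq:decay}, $L_0\le\epsilon(1-1/n)^{d^{3/4}}$ on $T$ unless $J(T)$ is the first level. The reflected statement holds for $L_1$. Thus
\[
\int p'(L_0+L_1)\le(R/\alpha+o(1))\epsilon^2 .
\]

Next let $X$ and $Y$ be independent and uniform on orbits $T$ and $T'$, where $J(T)<J(T')$ fails. Then $T$ has a frequent level $i$ and $T'$ has a frequent level $j\le i$. The number $Z$ of coordinates in which $X$ has level $i$ and $Y$ has level $j$ is hypergeometric, with mean at least $\sqrt d$. A convex function of a sum has no larger expectation under sampling without replacement than under sampling with replacement~\cite[Theorem 4]{Hoe}. Therefore
\[
\Pr(X<Y)\le\mathrm E\,2^{-Z}\le e^{-\sqrt d/2}.
\]
It follows that
\[
\kappa(p')\le\epsilon^2\sum_{J<J'}w_Jw_{J'}+o(\epsilon^2)\le(M'R^2+o(1))\epsilon^2 .
\]
Now \eqref{eq:split} gives $MR^2\le M'R^2+e^2R/\alpha$, contrary to the choice of $R$. \qed

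\section{Proof for Theorem~\ref{thm:fine}}\label{app:fine}

We prove (i) and (ii) along an arbitrary sequence of dimensions tending to infinity. The formula for $\mu^*$ then follows, because every bounded sequence of rescaled values of $\mu$ has a convergent subsequence. Put
\[
\omega=\frac1{d^2\log d},\qquad\sigma=\lim\frac{\kappa_\mu}\omega=\frac{4\beta}{2-\chi}.
\]

\subsection{A reference density}

Let $A_i=\{L_i\ge d^{-4}\}$ for $i=0,1$. These sets are disjoint for large $d$, since $L_0L_1\le4^{-d}$. Put $A=A_0\cup A_1$, and let $B$ be its complement. Every statement about $A_0$ below has a reflected version for $A_1$.

Write $s(x)=\sum_kx_k$ and $\hat s(x)=\sum_k\hat x_k$. Then
\[
|s-\hat s|\le\frac d{2n}=O\Big(\frac1{\log d}\Big),\qquad1-\hat s\le L_0\le e^{-\hat s}.
\]
The set $\{s\le t\}$ has volume at most $t^d/d!$, with equality for $t\le1$. On $A_0$ we have $s\le5\log d$, so $|A_0|\le(5\log d)^d/d!=o(\omega)$. We can therefore define $\lambda>0$ by
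\[
\int_{A_0}e^{\lambda L_0}=\omega .
\]
Let $r=e^{\lambda L_i}$ on $A_i$, and $r=1$ on $B$. Let $\nu_i=r\one_{A_i}/\omega$. This is an exchangeable probability density, and we denote its one-dimensional margin by $f_i$. Finally, let $g_0$ be the probability density on $[0,1]$ proportional to $e^{-\lambda\hat t}$, and let $g_1(t)=g_0(1-t)$.

\begin{lemma}[Shape of the corner component]\label{lem:shape}
The following hold for large $d$.
\begin{enumerate}
\item[(i)] $\lambda\sim d\log d$, $g_0\le2\lambda$, $\int g_0^2\sim\chi\lambda/2$ and $\int g_0g_1=o(1)$.
\item[(ii)] There is a constant $T$ such that $\nu_0(s>T/\log d)\le e^{-d/2}$.
\item[(iii)] For each fixed $\eta>0$, uniformly in measurable $\psi:[0,1]\to[0,1]$,
\[
\nu_0\Big(\Big|\frac1d\sum_k\psi(x_k)-\int\psi g_0\Big|>\eta\Big)\le e^{-\Omega(d)}.
\]
\item[(iv)] $\|f_0\|_\infty=O(\lambda)$ and $\|f_0-g_0\|_2^2=o(\lambda)$.
\end{enumerate}
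\end{lemma}

\begin{proof}
Integrating over $\{s\le1/\log d\}\subset A_0$ and over $A_0$ gives
\begin{equation}\label{eq:omega}
e^{\lambda(1-O(1/\log d))}\frac{(\log d)^{-d}}{d!}\le\omega\le e^\lambda\frac{(5\log d)^d}{d!}.
\end{equation}
Hence $\lambda\sim d\log d$. The rest of (i) follows by summing geometric series, or by integrating if $n=\infty$. In particular, for finite $n$ we have $\int g_0^2\sim n\tanh(\lambda/2n)$.

For (ii), consider the set $\{j<s\log d\le j+1\}$, where $j$ is an integer with $T\le j\le5\log^2d$. If $T$ is large, then $\hat s\ge j/(2\log d)$ on this set, so $1-L_0\ge\frac14\min\{j/\log d,1\}$. By the left side of \eqref{eq:omega}, its $\nu_0$-mass is at most
\[
\exp\Big(d\,\big[O(1)+\log(j+1)-\tfrac15\min\{j,\log d\}\big]\Big).
\]
For a large integer $T$, this is at most $e^{-d}$ throughout the range. Summing over $j$ proves (ii).

On $G=\{s\le T/\log d\}\subset A_0$ we have $\lambda L_0=\lambda-\lambda\hat s+o(d)$. The ratio $\nu_0/g_0^{\otimes d}$ thus varies by a factor $e^{o(d)}$ on $G$. The mean of $g_0$ is $O(1/\lambda)$, so $g_0^{\otimes d}(G)\ge1/2$ if $T$ is large. Therefore $\nu_0\le e^{o(d)}g_0^{\otimes d}$ on $G$. Under $g_0^{\otimes d}$, the event in (iii) has probability at most $2e^{-2\eta^2d}$ by Hoeffding's inequality~\cite{Hoe}. Together with (ii), this proves (iii).

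For (iv), fix $x_2,\dots,x_d$ and put $L'=\prod_{k\ge2}(1-\hat x_k)$. If $L'\ge2d^{-4}$, the conditional density of $x_1$ is proportional to $e^{-\lambda L'\hat x_1}$ on an interval containing $[0,1/\lambda]$. It is non-increasing and varies by a bounded factor on $[0,1/\lambda]$, so it is $O(\lambda)$. The points with $L'<2d^{-4}$ contribute at most
\[
\omega^{-1}e^{2\lambda d^{-4}}\frac{(5\log d)^{d-1}}{(d-1)!}=o(1)
\]
to $f_0$. Thus $\|f_0\|_\infty=O(\lambda)$. Part (iii) with $\psi=\one_{f_0>g_0}$ gives $\|f_0-g_0\|_1\to0$, and (iv) follows.
\end{proof}

Note that $d\lambda\omega\to1$. We next transfer estimates from $r$ to nearby copulas.

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that $p\in\C$ and $D(p\|r)\le d^{-4/3}$.
\begin{enumerate}
\item[(i)] If $r(E)\le e^{-\gamma d}$ for a fixed $\gamma>0$, then $p(E)=O(d^{-7/3})$.
\item[(ii)] Let $S(y)=\sum_k\psi_k(y_k)$, where $0\le\psi_k\le1$ and $\int S\le5\log d$. Uniformly in such $S$ and in $0\le F\le S^2$,
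\[
\int_BpF\le(1+o(1))\int F+O(d^{-1/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:young} on $E$ to the constant $\gamma d/2$. For (ii), apply it on $B$ to $F/d$. This gives $\int_BpF\le d^{-1/3}+\int Fe^{F/d}$. Where $S\le d^{1/4}$, we have $e^{F/d}=1+o(1)$. Elsewhere $Fe^{F/d}\le d^2e^S\le d^2e^{2S-d^{1/4}}$. This part is negligible, because $\int e^{2S}\le\exp((e^2-1)\int S)\le d^{35}$.
\end{proof}

\subsection{The quadratic estimates}

Call a sequence of densities $p\in\C$ \emph{regular} if $p(A)=O(\omega)$ and $D(p\|r)\le d^{-4/3}$ for large $d$. The uniform density is regular, since $D(1\|r)\le2\omega$. Convex combinations of regular sequences are regular.

\begin{lemma}\label{lem:quad}
Let $p$ and $q$ be regular. Put $m_i=\int_{A_i}\delta$ and $|m|^2=m_0^2+m_1^2$. Then
\begin{align}
\lambda\kappa(\delta)&=\frac{|m|^2}{2\omega}+o(H^2),\label{eq:qa}\\
\int_B\frac{\delta^2}{\bar p}&\ge\frac{\chi|m|^2}{2\omega}-o(H^2).\label{eq:qb}
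\end{align}
If moreover $\kappa(p)=\kappa(q)$, then
\begin{equation}\label{eq:qc}
m_0+m_1=o(\sqrt\omega\,H).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_0,\delta_1,\delta_B$ be the restrictions of $\delta$ to $A_0,A_1,B$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\|\delta_0\|_1+\|\delta_1\|_1=O(\sqrt\omega\,H).
\end{equation}
Lemmas~\ref{lem:shape}(ii) and~\ref{lem:transfer}(i) give
\begin{equation}\label{eq:s2}
\int_{A_0}\bar p\,(s^2+\hat s^2)=O(\omega/\log^2d)+O(d^{-7/3}\log^2d)=o(\lambda^{-2}).
\end{equation}

\emph{Proof of \eqref{eq:qa}.}
The set $A_0$ is closed downwards and $A_1$ is closed upwards. Hence
\[
\kappa(\delta)=\kappa(\delta_0+\delta_1)+\kappa(\delta_B)+Q(\delta_0,\delta_B)+Q(\delta_B,\delta_1).
\]
The first term is $O(\omega H^2)=o(H^2/\lambda)$.

The set $B\cap\{\bar p>e^{d/4}\}$ has volume at most $e^{-d/4}$, so its $\bar p$-mass is $O(d^{-7/3})$. Therefore $\kappa(\bar p\one_B)\le O(d^{-7/3})+e^{d/2}2^{-d}=o(\lambda^{-2})$. By \eqref{eq:cs}, the second term is $o(H^2/\lambda)$.

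For the third term, let $N(x,y)=\#\{k:x_k\ge y_k\}$, and use the identity
\[
\one_{x<y}=1-N+(N-1)_+ .
\]
The constant contributes $-m_0(m_0+m_1)=O(\omega H^2)$. For fixed $x\in A_0$, we have $(N-1)_+^2\le N(N-1)$ and $\int N(N-1)\,\mathrm dy\le s(x)^2$. Lemma~\ref{lem:transfer}(ii), with $S=N(x,\cdot)$, and \eqref{eq:s2} yield
\[
\int_{A_0}\int_B(N-1)_+^2\,\bar p\,\bar p\le\int_{A_0}\bar p\,\big(2s^2+O(d^{-1/3})\big)=o(\lambda^{-2}).
\]
By \eqref{eq:cs}, $(N-1)_+$ contributes $o(H^2/\lambda)$.

The margins of $\delta$ vanish, so $\int N(x,y)\delta(y)\,\mathrm dy=0$. The contribution of $-N$ is therefore
\[
\iint N(x,y)\delta_0(x)\delta_0(y)+\iint N(x,y)\delta_0(x)\delta_1(y).
\]
Since $N(x,y)+N(y,x)=d$ almost everywhere, the first integral equals $dm_0^2/2$. On $A_0\times A_1$ we have $N\le\sum_k(x_k+1-y_k)\le10\log d$. The second integral is thus $O(\omega H^2\log d)=o(H^2/\lambda)$.

We have shown that $Q(\delta_0,\delta_B)=dm_0^2/2+o(H^2/\lambda)$. Reflection gives the corresponding formula for $Q(\delta_B,\delta_1)$. Now \eqref{eq:qa} follows from $d\lambda\omega\to1$ and \eqref{eq:l1}.

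\emph{Proof of \eqref{eq:qb}.}
Choose a unit vector $(c_0,c_1)$ with $c_0m_0+c_1m_1=|m|$, and let
\[
U(x)=\sum_k(c_0g_0+c_1g_1)(x_k).
\]
By Lemma~\ref{lem:shape}(i), $\int U^2\sim\chi d\lambda/2$. Apply Lemma~\ref{lem:transfer}(ii) with $F=(U/4\lambda)^2$ and $\psi_k=(g_0+g_1)/4\lambda$. It gives
\[
\int_B\bar p\,U^2\le(1+o(1))\frac\chi{2\omega}.
\]
The function $\omega U$ is bounded. Apply Lemma~\ref{lem:shape}(iii) to $g_0/2\lambda$ and $g_1/2\lambda$, and then Lemma~\ref{lem:transfer}(i). For each fixed $\eta>0$, we find that $|\omega U-c_i\chi/2|\le\eta$ on $A_i$, outside a set of $\bar p$-mass $o(\omega)$. Hence $\int_{A_i}\bar p\,(\omega U-c_i\chi/2)^2=o(\omega)$, and
\[
\int_AU\delta=\frac{\chi|m|}{2\omega}+o(H/\sqrt\omega).
\]
The margins of $\delta$ vanish, so the left side equals $-\int_BU\delta$. Cauchy--Schwarz on $B$ now gives \eqref{eq:qb}.

\emph{Proof of \eqref{eq:qc}.}
By \eqref{eq:same}, $m_0+m_1=\int\delta\,(\one_A-W_{\tilde p})$. It suffices to show that $\int\bar p\,(\one_A-W_{\tilde p})^2=o(\omega)$. On $A$ this follows from \eqref{eq:union} and \eqref{eq:s2}. For $x\in B$ we have $\int K(x,y)\,\mathrm dy\le2d^{-4}$. Applying \eqref{eq:young} on $B$ to $K(x,\cdot)$ gives
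\[
W_{\tilde p}(x)\le\tilde p(A)+d^{-4/3}+4d^{-4}=O(d^{-4/3}).
\]
The square of this bound is $o(\omega)$.
\end{proof}

\subsection{Reduction to two variables}

By \eqref{eq:expand}, every $p\in\C$ satisfies
\[
\int p\,(L_0+L_1)=\kappa(p)+2^{-d}-\kappa(p-1).
\]
We also have $L_i<d^{-4}$ outside $A_i$, and $\int r=1+2\omega-|A|$. Hence, uniformly in $p$,
\begin{equation}\label{eq:energy}
I(p)-\lambda\kappa(p)=\mathcal E(p)-2\omega+o(\omega),\qquad\mathcal E(p):=D(p\|r)-\lambda\kappa(p-1).
\end{equation}
If $D(p\|r)\le d^{-4/3}$, then $L_i=1-O(1/\log d)$ on $A_i$ outside a set of $p$-mass $o(\omega)$, by Lemmas~\ref{lem:shape}(ii) and~\ref{lem:transfer}(i). In that case
\begin{equation}\label{eq:mass}
\kappa(p)=(1+o(1))p(A)+\kappa(p-1)+o(\omega).
\end{equation}

Let $p$ be regular. Put $a_i=p(A_i)/\omega$, $|a|^2=a_0^2+a_1^2$ and $D_B=D_B(p\|1)$. For the pair $(1,p)$ we have $H^2=O(\omega+D_B)$, by \eqref{eq:kem} on $B$ and by $\delta^2/\bar p\le3|\delta|$ on $A$. Lemma~\ref{lem:quad} and \eqref{eq:kem} therefore give
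\begin{equation}\label{eq:fromone}
\lambda\kappa(p-1)=\frac\omega2|a|^2+o(\omega+D_B),\qquad D_B\ge\frac{\chi\omega}4|a|^2-o(\omega+D_B).
\end{equation}

Define
\[
\Psi(a_0,a_1)=\sum_{i=0,1}\Big(\varphi(a_i)-\frac{2-\chi}4a_i^2\Big).
\]
On the segment $a=\frac\sigma2(1+z,1-z)$, $|z|\le1$, its derivative in $z$ is $\sigma(\operatorname{artanh}z-\beta z)$. The minimum $\Psi^*$ on this segment is thus attained only at the midpoint if $\beta\le1$, and exactly at $z=\pm z_\beta$ if $\beta>1$. We put $z_\beta=0$ for $\beta\le1$.

\begin{lemma}[Corner masses of MICK]\label{lem:wells}
MICKs exist for large $d$, and every sequence of MICKs is regular. The limit points of $(p(A_0),p(A_1))/\omega$ minimize $\Psi$ on the segment $a_0+a_1=\sigma$, $a_i\ge0$.
\end{lemma}

\begin{proof}
\emph{Construction.}
For bounded $a_0,a_1\ge0$, possibly depending on $d$, put $\epsilon=\omega(a_0+a_1)$ and
\[
g=\frac{1-\omega(a_0f_0+a_1f_1)}{1-\epsilon},\qquad v=(1-\epsilon)g^{\otimes d},\qquad p^a=\omega(a_0\nu_0+a_1\nu_1)+v .
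\]
By Lemma~\ref{lem:shape}, $g=1+O(1/d)$ and $d\int(g-1)^2=\chi\omega|a|^2/2+o(\omega)$. Thus $p^a\in\C$, $v$ is bounded, and
\[
D_B(p^a\|r)\le D(v\|1)=(1-\epsilon)\,d\int g\log g+O(\epsilon^2)=\frac{\chi\omega}4|a|^2+o(\omega).
\]
On $A_i$ we have $p^a/r=a_i+v/r$. Here $v/r$ is bounded, and $\int\nu_i\,v/r=O(|A|/\omega)\to0$. Hence $D_{A_i}(p^a\|r)=\omega\varphi(a_i)+o(\omega)$. In particular $p^a$ is regular, and \eqref{eq:fromone} and \eqref{eq:mass} give
\[
\mathcal E(p^a)\le\omega\Psi(a)+o(\omega),\qquad\kappa(p^a)=\omega(a_0+a_1)+o(\omega).
\]
At $a=0$ we have $\kappa(p^a)=2^{-d}\le\kappa_\mu$. By the intermediate value theorem, there are bounded points $a$ on the ray through $(1+z_\beta,1-z_\beta)$ with $\kappa(p^a)=\kappa_\mu$. They satisfy $a_0+a_1\to\sigma$. So MICKs exist, and by \eqref{eq:energy} each of them satisfies
\begin{equation}\label{eq:upper}
\mathcal E(p)\le\omega\Psi^*+o(\omega),\qquad I(p)\le\lambda\kappa_\mu+O(\omega)=O(1/d).
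\end{equation}

\emph{Regularity.}
Let $p$ be a MICK, and let $E=\{p>e^{d/4}\}$. By \eqref{eq:upper}, $p(E)=O(d^{-2})$ and $\|p-1\|_1=O(d^{-1/2})$. Hence
\[
|\kappa(p-1)|\le2p(E)\|p-1\|_1+e^{d/2}2^{-d}=O(d^{-5/2}).
\]
It follows that $D(p\|r)=\mathcal E(p)+\lambda\kappa(p-1)=O(d^{-3/2}\log d)$. Now \eqref{eq:mass} gives $p(A)=(\sigma+o(1))\omega$. Thus $p$ is regular.

\emph{Lower bound.}
Let $a_i=p(A_i)/\omega$. Jensen's inequality gives $D_{A_i}(p\|r)\ge\omega\varphi(a_i)$. By the first part of \eqref{eq:fromone},
\[
\mathcal E(p)\ge\omega\sum_i\varphi(a_i)+D_B-\frac\omega2|a|^2-o(\omega+D_B).
\]
Together with \eqref{eq:upper}, this shows that $D_B=O(\omega)$. The second part of \eqref{eq:fromone} then gives $\mathcal E(p)\ge\omega\Psi(a)-o(\omega)$. Comparing with \eqref{eq:upper} completes the proof.
\end{proof}

\subsection{Counting the solutions}

Let $\beta\ne1$. Suppose that, along a subsequence, there are MICKs $p\ne q$ whose rescaled corner masses converge to the same minimizer $\frac\sigma2(1+z,1-z)$ of $\Psi$. We derive a contradiction.

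Choose a grid point $b$ of order $1/(d\log d)$, which is possible because $h<\infty$. By \eqref{eq:union}, $\int p_bW_p\ge b(1-db)$, while $\kappa_\mu=o(b)$. By \eqref{eq:block}, Lemma~\ref{lem:two} applies with $p^\circ=p_b$ and $\bar\lambda\le(1+o(1))\lambda$. With \eqref{eq:qa}, it gives
\[
0<H^2\le(1+o(1))\frac{|m|^2}\omega .
\]
Then \eqref{eq:qc} gives $m_0+m_1=o(|m|)$, so $m_0^2\sim m_1^2\sim|m|^2/2$. On the other hand, Cauchy--Schwarz on $A_0$ and $A_1$, together with \eqref{eq:qb}, gives
\[
H^2\ge\frac{m_0^2}{\bar p(A_0)}+\frac{m_1^2}{\bar p(A_1)}+\frac{\chi|m|^2}{2\omega}-o(H^2).
\]
Combining the two bounds, we obtain
\[
\frac\omega{\bar p(A_0)}+\frac\omega{\bar p(A_1)}\le2-\chi+o(1).
\]
If $\beta=0$, the left side tends to infinity. If $\beta>0$, it tends to $4/(\sigma(1-z^2))$, and the inequality becomes $\beta(1-z^2)\ge1$. This is false for $\beta<1$. It is also false for $\beta>1$, because $\beta(1-z_\beta^2)$ is the slope of the strictly concave function $\tanh\beta z$ at its positive fixed point.

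Thus, for large $d$, there is at most one MICK near each minimizer of $\Psi$. For $\beta<1$ there is one minimizer, and Lemma~\ref{lem:wells} proves (i). For $\beta>1$ there are two, and reflection exchanges them. Since a MICK exists, there are exactly two MICKs.

Finally, fix $t\in(0,1)$. The symmetric difference of $[0,t]^d$ and $A_0$ has exponentially small $r$-mass, by Lemma~\ref{lem:shape}(ii). By Lemma~\ref{lem:transfer}(i), each MICK satisfies $p([0,t]^d)=p(A_0)+o(\omega)$. For $\beta>1$ we have $\sigma\omega\sim\mu/2$, and Lemma~\ref{lem:wells} gives the probabilities stated in (ii). \qed

\end{document}
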